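# Privately Estimating Black-Box Statistics of Data That Cannot Be Copied

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinke and Steinke make an arbitrary estimator differentially private with few extra samples by evaluating it on many overlapping subsets of the data. We ask whether their tradeoff survives when the records are quantum states and the estimator is a joint measurement. Records then cannot be copied, and overlapping evaluations do not commute. We show that it survives if the black box can be run backwards. A black box that finds a discrete answer from $s$ copies of a state, with high enough confidence, can be made private with $s+O(\log(1/\delta)/\varepsilon)$ copies. Real-valued statistics also need only an additive overhead. For Boolean statistics, the number of calls is optimal up to a constant in the exponent and a factor $\mathrm{poly}(1/\delta)$. If the black box instead consumes its input, we show that the multiplicative overhead of sample-and-aggregate is optimal up to a logarithm.

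## 1 Introduction

Differential privacy [DMNS06] limits what an output reveals about any one record. Suppose we are handed an untrusted estimator $f$ that needs $s$ samples, and must make it private without looking inside it. Sample-and-aggregate [NRS07] runs $f$ on about $t=\frac1\varepsilon\log(1/\delta)$ disjoint batches, and so uses $st$ samples. Steinke and Steinke [SS25], building on [FDY22, LRSS25], show that $n=s+m$ samples suffice for any $m\gtrsim t$, at a cost of roughly $(n/m)^t$ evaluations. They evaluate $f$ on subsets given by a covering design. They then ask how many records must be deleted to remove every value above a threshold.

All of this saving comes from reading each record many times. What happens if the records cannot be copied?

The question arises whenever the data is quantum. Each person contributes a register, the registers hold copies of an unknown state $\rho$, and $f$ measures $s$ registers jointly. Standard estimators, such as the pretty good measurement, have this form. Sample-and-aggregate still works, because its batches are disjoint.

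For overlapping subsets, one might run $f$, copy its answer, run $f$ backwards, and move on to the next subset. This barely disturbs an input on which the answer is nearly certain. But privacy must hold for *all* inputs and *all* $f$. Consider the projective test for the state
$$\big(|1,0,\dots,0\rangle+|1,1,\dots,1\rangle\big)/\sqrt2 .$$
It leaves $|0,0,\dots,0\rangle$ alone. It turns the neighbouring input $|1,0,\dots,0\rangle$ into an equal mixture of itself and $|1,1,\dots,1\rangle$. One record has spread to the whole subset, and can now affect evaluations from which it is excluded. The sensitivity argument behind the classical algorithm therefore fails.

### 1.1 Our Contributions

A *box* is a unitary on $s$ registers and a workspace, followed by a measurement of its answer. A *reversible call* applies the unitary or its inverse, possibly controlled. Such calls are available whenever the box is supplied as a circuit. A *destructive call* consumes $s$ registers and returns only the answer.

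**Theorem 1.1 (Main Result).** *Let $\mathcal Y\subseteq\mathbb R$ be finite with $|\mathcal Y|\ge2$, and let $0<\varepsilon\le1$ and $0<\delta\le1/2$. Fix a row of the table below, with its value of $h$. There are*
$$t=O\Big(\frac h\varepsilon\log\frac h\delta\Big)\qquad\text{and}\qquad k=|\mathcal Y|^{O(1)}\Big(\frac{e^{\varepsilon}n}{m}\Big)^{O(t)}$$
*such that, whenever $n>m\ge t$, some algorithm $M$ on $n$ registers has the following properties for every box $f$ on $n-m$ registers with range $\mathcal Y$.*

- ***Privacy:*** *$M^f$ is $(\varepsilon,\delta)$-differentially private on all inputs, including entangled ones.*
- ***Statistical Accuracy:*** *Suppose $\Pr[|f(\rho^{\otimes(n-m)})-\nu|\le\alpha]\ge1-\beta$. Then $M^f(\rho^{\otimes n})$ meets the guarantee in the table except with probability $\delta+k\beta$.*
- ***Oracle Efficiency:*** *$M$ makes at most $k$ reversible calls.*

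| | $h$ | Guarantee |
|---|---|---|
| (a) | $1$ | If $\alpha=0$, the output is $\nu$. |
| (b) | $\lvert\mathcal Y\rvert-1$ | The output is within $\alpha$ of $\nu$. |
| (c) | $\lceil\log_2\lvert\mathcal Y\rvert\rceil$ | The output is a list of at most three numbers, one within $\alpha$ of $\nu$. |
| (d) | $O_\gamma(\log\lvert\mathcal Y\rvert)$ | For equally spaced $\mathcal Y$ and any fixed $\gamma\in(0,1)$, the output is within $(1+\gamma)\alpha$ of $\nu$, with additional failure probability $\gamma$. |

We make three comments on this statement.

1. Taking $m=t$ gives an additive overhead that depends on neither $s$ nor the dimension of the registers. As far as we know, the only earlier generic method for quantum data is sample-and-aggregate, whose overhead is multiplicative.
2. As in [SS25], the algorithm is not told $\alpha$ or $\beta$, and the estimator's failure probability is multiplied by $k$.
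3. The dependence on $|\mathcal Y|$ is worse than for classical data. See Section 6.2.

The number of calls cannot be reduced much, and reversibility is essential.

**Theorem 1.2 (Lower Bound).** *Fix $n>m$, $k$, $\beta>0$ and $\varepsilon\le1$, and suppose $t=\lfloor\frac1\varepsilon\log\frac{\varepsilon}{8\delta}\rfloor\ge1$. Assume that, for registers of every dimension, some algorithm $M$ makes at most $k$ calls and satisfies the following for every Boolean box $f$ on $s=n-m$ registers:*

- *$M^f$ is $(\varepsilon,\delta)$-differentially private;*
- *if $\Pr[f(\rho^{\otimes s})=\nu]\ge1-\beta$, then $\Pr[M^f(\rho^{\otimes n})=\nu]\ge1-2\delta$.*

*Then $m\ge t$. If the calls are reversible, then $k\ge\frac14(n/m)^{t/2}$. If they are destructive, then $n\ge st/\log(3t)$, however large $k$ is.*

As an application, we privately identify one of $L$ well-separated states from $O(\log L+\frac1\varepsilon\log\frac1\delta)$ copies, which is optimal. Sample-and-aggregate gives the product of these two terms.

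### 1.2 Our Techniques

**Algorithm:** We never observe an individual evaluation. We combine the box's measurement operators into one measurement, and perform that.

Call a positive operator *stable* if, for each register, it is multiplicatively close to an operator that ignores the register. A measurement with stable effects is private. Sums, inverses and fractional powers preserve stability even for noncommuting operators. We rebuild the classical deletion count from these three operations.

**Example Instantiation:** Let $\mathcal Y=\{0,1\}$, and let $E_S$ be the effect for the answer $1$ on a subset $S$ of size $n-m$. Delete each register independently with probability $r$, call the deleted set $T$, and put
$$Z=\mathbb E_T\Big[\Big(I+\Lambda\sum_{S\cap T=\emptyset}E_S\Big)^{-1}\Big],\qquad \Lambda=r^{-(m+1)}.$$
The inverse softly tests that all surviving answers are $0$. Forcing a register into $T$ increases $Z$ by a factor of at most $1/r$, and makes $Z$ ignore that register. By the Löwner–Heinz inequality, raising $Z$ to the power $a=\varepsilon/\log(1/r)$ reduces this factor to $e^\varepsilon$. So the effects $(I+\theta Z^{-a})^{-1}$ and $(I+Z^a/\theta)^{-1}$, which sum to $I$, form an $\varepsilon$-private measurement.

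If every answer is certainly $0$, then $Z=1$ on the input. If every answer is certainly $1$, then $Z\le(2^n+1)r^{m+1}$ on the input. With $\theta=e^{-\varepsilon(m+1)/2}$ and $r$ small enough, the error is at most $\theta$ in both cases.

**Larger ranges:** We cannot repeat this test in a binary search, since the first test may spread a record as above. Instead we attach a test to each node of a tree of subsets of $\mathcal Y$. The covering property makes tests for disjoint sets almost orthogonal. Tightening the threshold at each level makes tests for nested sets almost nested. All the tests then fit into a single measurement, which we show is close to a stable one.

**Lower Bound:** We combine the hidden-set construction of [SS25] with a quantum hybrid argument. For destructive calls we attach an unclonable tag to each record, which limits the algorithm to $n/s$ useful calls.

## 2 Related Work

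### 2.1 Black-Box Algorithms

Fang, Dong and Yi [FDY22] introduced the **shifted inverse mechanism** for monotone functions. Linder, Raskhodnikova, Smith and Steinke [LRSS25] extended it to arbitrary functions. The closest work to ours is [SS25], from which we take the accuracy notion, the use of **covering designs**, and the basic hard instance. Afzali, Ashtiani and Smith [AAS26] treat vector-valued functions.

Brown, Linder, Majid and Singhal [BLMS26] give efficient algorithms for monotone statistics. They observe that, under random deletions, one record changes the distribution function of a monotone statistic by a bounded factor. Lemma 4.2(ii) is an operator version of this observation. All of these algorithms reread classical records.

### 2.2 Quantum Differential Privacy

Quantum versions of differential privacy were introduced by Zhou and Ying [ZY17] and by Aaronson and Rothblum [AR19]. We use the model of [AR19], with one register per person, and the broader neighbour relation of [DMTL21]. The private measurements used in [AR19] mainly apply a classical algorithm to separate measurements of the registers. Its authors describe their examples beyond this class as artificial. Other neighbour relations are studied in [ADK23], and composition in [AR19, AN26]. We know of no earlier method that makes an untrusted joint measurement private with additive overhead.

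### 2.3 Miscellaneous

The inverse of a sum of inverses, which serves here as a soft intersection, is the **parallel sum** of Anderson and Duffin [AD69]. We implement our measurement by **quantum singular value transformation** [GSLW19].

## 3 Preliminaries

### 3.1 Notation

All spaces are finite-dimensional, $\preceq$ is the semidefinite order, and $\|\cdot\|$ is the operator norm. Logarithms are natural and $s=n-m$.

Let $S$ be a tuple of $s$ distinct registers and let $u\subseteq\mathcal Y$. We write $E_S(u)$ for the effect of the event that the box, applied to $S$, answers in $u$. On a state $\omega$ this event has probability $\operatorname{Tr}[E_S(u)\omega]$. The operator $E_S(u)\succeq0$ is additive in $u$ and acts trivially outside $S$, and $E_S(\mathcal Y)=I$.

### 3.2 Differential Privacy

States $\omega,\omega'$ on $n$ registers are *neighbouring* if $\operatorname{Tr}_i\omega=\operatorname{Tr}_i\omega'$ for some $i$. This includes applying any channel to one register.

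**Definition 3.1.** An algorithm $M$ with classical output is *$(\varepsilon,\delta)$-differentially private* if $\Pr[M(\omega)\in V]\le e^\varepsilon\Pr[M(\omega')\in V]+\delta$ for all neighbouring $\omega,\omega'$ and all $V$.

Iterating gives *group privacy*: for states $t$ steps apart, $\Pr[M(\omega)\in V]\le e^{t\varepsilon}(\Pr[M(\omega')\in V]+\delta/\varepsilon)$.

### 3.3 Stable Operators

We use three standard facts [Bha97, Chapter V].

- Inversion reverses the order of positive definite operators.
- For $0<a\le1$, the map $A\mapsto A^a$ preserves the order of positive semidefinite operators (Löwner–Heinz).
- A continuous operator monotone function on $[0,\infty)$ that increases from $0$ to $1$ equals $\int\frac z{z+w}\,d\mu(w)$ for a probability measure $\mu$ on $(0,\infty)$.

**Definition 3.2.** An operator $A\succ0$ is *$\lambda$-stable* if, for each register $i$, some $A_i$ acting trivially on $i$ satisfies $e^{-\lambda}A_i\preceq A\preceq A_i$.

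**Lemma 3.3.** *Sums, positive multiples and inverses of $\lambda$-stable operators are $\lambda$-stable. If $A$ is $\lambda$-stable, then $A^a$ is $a\lambda$-stable for $0<a\le1$, and $\operatorname{Tr}[A\omega]\le e^\lambda\operatorname{Tr}[A\omega']$ for neighbouring $\omega,\omega'$.*

*Proof.* Sums and multiples are immediate. For the inverse use $e^\lambda A_i^{-1}$, and for the power use $A_i^a$. Finally, $\operatorname{Tr}[A\omega]\le\operatorname{Tr}[A_i\omega]=\operatorname{Tr}[A_i\omega']\le e^\lambda\operatorname{Tr}[A\omega']$. ∎

For parameters $a,\eta\in(0,1]$, define
$$\varphi(z)=\frac z{1+z},\qquad \sigma(z)=\varphi(\eta z^a),\qquad g(z)=\sigma(1+z)-\sigma(1).$$
All three are operator monotone on $[0,\infty)$. We have $\sigma(1)\le\eta$. The function $g$ is $1$-Lipschitz with $0\le g(z)\le\min\{1,z\}$. The resolvent identity gives $\|\varphi(A)-\varphi(B)\|\le\|A-B\|$ for $A,B\succeq0$.

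These functions are nearly additive on nearly orthogonal operators.

**Lemma 3.4.** *Let $X_1,\dots,X_q\succeq0$ satisfy $\|X_i^{1/2}X_j^{1/2}\|\le\kappa$ for $i\ne j$, and suppose $\theta=(q-1)\kappa<1$. Then, for $\psi\in\{\varphi,g\}$,*
$$\Big\|\psi\Big(\sum_jX_j\Big)-\sum_j\psi(X_j)\Big\|\le\theta.$$

*Proof.* Let $R=[X_1^{1/2}\ \cdots\ X_q^{1/2}]$ and $D=\operatorname{diag}(X_1,\dots,X_q)$. Then $\|R^\dagger R-D\|\le\theta$, so
$$(1-\theta)(I+D)\preceq I+R^\dagger R\preceq(1+\theta)(I+D).$$
Invert and conjugate by $R$. We have $R(I+D)^{-1}R^\dagger=\sum_j\varphi(X_j)$ and $R(I+R^\dagger R)^{-1}R^\dagger=\varphi(\sum_jX_j)$. So $\sum_j\varphi(X_j)$ lies between $1-\theta$ and $1+\theta$ times $\varphi(\sum_jX_j)$, which has norm at most $1$.

For $g$, the integral representation of $\sigma$ gives
$$g(z)=\int\frac w{1+w}\,\varphi\Big(\frac z{1+w}\Big)\,d\mu(w).$$
Apply the bound for $\varphi$ to the operators $X_j/(1+w)$ and integrate. ∎

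### 3.4 Hierarchies

**Definition 3.5.** A *hierarchy* is a family of nonempty subsets of $\mathcal Y$, including $\mathcal Y$, any two of which are nested or disjoint. We view it as a tree under inclusion, and require each node other than the root to have at most two children. For nonempty $J\subseteq\mathcal Y$, let $\operatorname{lca}(J)$ be the smallest node containing $J$. A node $u$ is *consistent with $J$* if $u\subseteq\operatorname{lca}(J)$ and $u\cap J\ne\emptyset$.

A hierarchy has at most $2|\mathcal Y|$ nodes. The root has depth $0$.

## 4 Our Algorithm

Fix a hierarchy with $Q$ nodes and height at most $h$, where $h\ge1$. Set
$$\eta=\frac{\delta}{50h},\qquad b=\Big\lceil\frac{3h}\varepsilon\log\frac1\eta\Big\rceil,\qquad r=\Big(\frac m{13n}\Big)^2,\qquad\lambda=\log\frac1r,\qquad a=\frac\varepsilon\lambda,$$
$$\Gamma=2\eta^{-2/a},\qquad\xi=\frac\eta{|\mathcal Y|},\qquad\Lambda=\Big(\frac{2|\mathcal Y|\Gamma^h}\xi\Big)^4 .$$
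Note that $\lambda>5$, so $a<1$. We assume $m\ge4b$.

> **Algorithm 4.1: Private Black-Box Measurement**
>
> 1. Let $\ell=\lfloor m/(4b)\rfloor$. Split the registers into $N=\lceil n/\ell\rceil$ blocks of size at most $\ell$. For each choice of $4b$ blocks, fix a tuple of $s$ registers outside them. Let $\mathcal S$ be the family of these tuples.
> 2. Call $T\subseteq[N]$ *small* if $|T|\le2b$. For small $T$ and each node $u$, define
> $$B_T(u)=\Big(I+\Lambda\sum_{S\in\mathcal S\text{ avoiding the blocks in }T}\big(I-E_S(u)\big)\Big)^{-1}.$$
> 3. Let $T$ contain each block independently with probability $r$. Define
> $$Z_u=\mathbb E_T\big[\mathbf 1[T\text{ small}]\,B_T(u)\big],\qquad W_u=\Gamma^{\,h+1-\operatorname{depth}(u)}Z_u .$$
> 4. Put $G_u=g(W_u)$, except that $G_u=I$ at the root. Define
> $$F_u=G_u-\sum_{u'\text{ child of }u}G_{u'},\qquad\widehat F_u=\frac{F_u+2\xi I}{1+2\xi Q}.$$
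> 5. Perform the measurement $\{\widehat F_u\}$, to within total variation distance $\eta$ on every input. Return the node obtained.

Only the last step touches the data. Step 1 is the block construction of a covering design from [SS25]. It ensures that, for any two small sets, some $S\in\mathcal S$ avoids both.

We have $4b\le N\le9bn/m$. Hence the probability $p_0$ that $T$ is not small satisfies $0<p_0\le(eNr/2b)^{2b}\le r^b$. The choice of $b$ gives $2\Gamma^h\le r^{-b}$, so
$$2p_0\Gamma^h\le1.\tag{4.1}$$

Three things need proof: that $\{\widehat F_u\}$ is a private measurement, that it is accurate, and that it can be performed with few calls. The first two rest on the following lemma. For a set $V$ of nodes, we write $Z_V=\sum_{u\in V}Z_u$, and likewise $W_V$, $G_V$, $F_V$ and $\widehat F_V$.

**Lemma 4.2.**

*(i) If $u\subseteq v$, then $0\preceq Z_u\preceq Z_v\preceq I$.*

*(ii) If $V$ is a set of nodes of one depth $\ge1$, then $I+W_V$ is $\lambda$-stable.*

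*(iii) If $u\cap v=\emptyset$, then $\|Z_uZ_v\|\le2/\sqrt\Lambda$.*

*(iv) Suppose $\operatorname{Tr}[E_S(J)\omega]\ge1-\beta$ for all $S\in\mathcal S$. If $u\supseteq J$, then $\operatorname{Tr}[(I-Z_u)\omega]\le p_0+\Lambda|\mathcal S|\beta$. If $u\cap J=\emptyset$, then $\operatorname{Tr}[Z_u\omega]\le\beta+1/\Lambda$.*

*Proof.* Since inversion reverses order, $B_T(u)$ increases with both $u$ and $T$. This gives (i). If $S\in\mathcal S$ avoids $T$, then also
$$B_T(u)\preceq\big(I+\Lambda(I-E_S(u))\big)^{-1}\preceq E_S(u)+I/\Lambda.\tag{4.2}$$
The second inequality holds because $x\mapsto1/(1+\Lambda(1-x))$ is convex on $[0,1]$.

(ii) Let $C_T=\sum_{u\in V}B_T(u)$ for small $T$, and $C_T=2I$ otherwise. The sets in $V$ are disjoint and $\Lambda\ge|\mathcal Y|$, so (4.2) gives $C_T\preceq2I$. Thus $C_T$ increases with $T$, and it acts trivially on the blocks in $T$.

Put $A=\mathbb E\,C_T=Z_V+2p_0I$. For a register $i$ in block $j$, put $A_i=\mathbb E\,C_{T\cup\{j\}}$. Then
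$$rA_i=\mathbb E\big[\mathbf 1[j\in T]\,C_T\big]\preceq A\preceq A_i,$$
so $A$ is $\lambda$-stable. By (4.1), $I+W_V$ is a positive multiple of $A$ plus a nonnegative multiple of $I$.

(iii) Let $B=B_T(u)$ and $B'=B_{T'}(v)$, with $T,T'$ small. Choose $S\in\mathcal S$ avoiding both, and let $E=E_S(u)$. Then
$$B^{-1}\succeq\Lambda(I-E)\succeq\Lambda(I-E)^2,\qquad B'^{-1}\succeq\Lambda(I-E_S(v))\succeq\Lambda E^2 .$$
Hence $\|B^{1/2}(I-E)\|$ and $\|EB'^{1/2}\|$ are at most $\Lambda^{-1/2}$. Writing $BB'=B(I-E)B'+BEB'$ gives $\|BB'\|\le2/\sqrt\Lambda$. Now average over independent $T,T'$.

(iv) The first claim follows from $I-(I+H)^{-1}\preceq H$ for $H\succeq0$. The second follows from (4.2). ∎

**Lemma 4.3.** *The operators $\widehat F_u$ sum to $I$ and satisfy $\widehat F_u\succeq(\xi/2)I$. For every nonempty set $V$ of nodes, $\|\widehat F_V-F_V\|\le4\eta$, and $F_V$ is within $8h\eta$ in norm of an $\varepsilon$-stable operator.*

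*Proof.* For $X,X'\succeq0$, the number $\|X^{1/2}X'^{1/2}\|^2$ is the spectral radius of $XX'$, so it is at most $\|XX'\|$. By Lemma 4.2(iii), distinct nodes of the same depth therefore satisfy $\|W_u^{1/2}W_v^{1/2}\|\le\sqrt2\,\Gamma^h\Lambda^{-1/4}\le\xi/|\mathcal Y|$. Lemma 3.4 gives
$$\|G_V-g(W_V)\|\le\xi\quad\text{for every set $V$ of nodes of one depth}\ge1.\tag{4.3}$$
Let $V'$ be the set of children of such a set $V$. Each node of $V$ has at most two children, so Lemma 4.2(i) gives
$$W_{V'}\preceq\frac2\Gamma W_V=\eta^{2/a}W_V.\tag{4.4}$$

*Positivity.* Take $V=\{u\}$. By (4.4) and operator monotonicity, $g(W_{V'})\preceq G_u$. This also holds at the root, since $g\le1$. So $F_u\succeq-\xi I$ by (4.3). The sum of all $F_u$ telescopes to $I$. The claims about $\widehat F$ now follow from $2\xi Q\le4\eta$ and the identity $\widehat F_V-F_V=2\xi(|V|I-Q\widehat F_V)$.

*Stability.* First let $V$ lie at one depth $\ge1$. Define
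$$X=\eta^{-1}(I+W_V)^{-a},\qquad X'=\eta(I+W_{V'})^a,\qquad P=(I+X+X')^{-1}.$$
All three operators are $\varepsilon$-stable, by Lemmas 4.2(ii) and 3.3. Since $\varphi(1/z)=1-\varphi(z)$, we have
$$g(W_V)-g(W_{V'})=I-\varphi(X)-\varphi(X'),\qquad P=I-\varphi(X+X').\tag{4.5}$$

To compare these, let $X''=\eta W_{V'}^a$. Then $\|X'-X''\|\le\eta$, because $0\le(1+z)^a-z^a\le1$. By (4.4) and Löwner–Heinz, $X''\preceq\eta^2X^{-1}$, and so $\|X^{1/2}X''^{1/2}\|\le\eta$. Lemma 3.4 yields
$$\|\varphi(X+X'')-\varphi(X)-\varphi(X'')\|\le\eta.$$
Replacing $X''$ by $X'$ costs at most $2\eta$. So the two operators in (4.5) differ by at most $3\eta$. With (4.3), this gives $\|F_V-P\|\le3\eta+2\xi\le4\eta$.

If $V$ consists of the root, define $X'$ as before. Then $I-g(W_{V'})=(I+X')^{-1}+\sigma(1)I$, so $F_V$ is within $\xi+\eta$ of the $\varepsilon$-stable operator $(I+X')^{-1}$. For general $V$, sum over the at most $h+1\le2h$ depths. ∎

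**Lemma 4.4.** *If $J\ne\emptyset$ and $\operatorname{Tr}[E_S(J)\omega]\ge1-\beta$ for all $S\in\mathcal S$, then Algorithm 4.1 returns a node consistent with $J$, except with probability $9\eta+3\Lambda|\mathcal S|\beta$.*

*Proof.* Let $v=\operatorname{lca}(J)$, and let $V$ be the set of maximal nodes below $v$ that are disjoint from $J$. The sum of $F_u$ over consistent nodes telescopes to $G_v-G_V$. Since $g(z)\le z$, Lemma 4.2(iv) gives
$$\operatorname{Tr}[G_V\omega]\le|\mathcal Y|\Gamma^h(\beta+1/\Lambda)\le\Lambda\beta+\eta.$$

If $v$ is the root, then $G_v=I$. Otherwise, note that $g(\Gamma z)\ge\sigma(\Gamma/2)-\eta\ge1-2\eta$ for $z\ge1/2$. Hence $I-G_v\preceq2\eta I+2(I-Z_v)$. By (4.1) we have $2p_0\le\eta$, so
$$\operatorname{Tr}[(I-G_v)\omega]\le3\eta+2\Lambda|\mathcal S|\beta.$$
Passing from $F$ to $\widehat F$ costs $4\eta$, and Step 5 costs $\eta$. ∎

**Lemma 4.5.** *Step 5 can be performed with $K^{O(1)}$ reversible calls, where $K=|\mathcal Y|(13n/m)^{2b}$. Also $\Lambda|\mathcal S|\le K^{O(1)}$.*

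The proof is a standard use of singular value transformation, and is given in Appendix A.

**Theorem 4.6 (Main Result – General Version).** *Fix a hierarchy of height at most $h$, where $h\ge1$. With $t$ and $k$ as in Theorem 1.1 and $n>m\ge t$, there is an algorithm $M$ that outputs a node and has the following properties for every box $f$.*

- ***Privacy:*** *$M^f$ is $(\varepsilon,\delta)$-differentially private.*
- ***Accuracy:*** *Let $\omega$ be any state and $J\ne\emptyset$, with $\operatorname{Tr}[E_S(J)\omega]\ge1-\beta$ for all tuples $S$. Then $M^f(\omega)$ is consistent with $J$, except with probability $\delta+k\beta$.*
- ***Oracle Efficiency:*** *$M$ makes at most $k$ reversible calls.*

*Proof.* Take $t$ to be a large enough constant times $\frac h\varepsilon\log\frac h\delta$, so that in particular $t\ge4b$. By Lemma 4.3, the probability that Algorithm 4.1 outputs a node in $V$ is within $13h\eta$ of $\operatorname{Tr}[P\omega]$, for an $\varepsilon$-stable $P$ independent of $\omega$. Privacy follows from Lemma 3.3, since $(1+e^\varepsilon)13h\eta\le\delta$. Lemmas 4.4 and 4.5 give the other two properties with $k=|\mathcal Y|^{O(1)}(2n/m)^{O(b)}$.

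It remains to replace the base $2n/m$ by $e^\varepsilon n/m$. Let $p=\max\{s/n,\varepsilon\}$, so that $e^\varepsilon n/m\ge e^p$. If $p\ge1/4$, then $2n/m\le(e^\varepsilon n/m)^4$ and we are done.

Otherwise we use amplification by subsampling [KLNRS11]. Choose a uniformly random tuple of $n'=\lceil2pn\rceil\le3pn$ distinct registers. Run Algorithm 4.1 on it with privacy parameter $\varepsilon'=\varepsilon/(6p)$. Its parameter $b'$ is $O(\frac{ph}\varepsilon\log\frac h\delta)$, so
$$m'=n'-s\ge n'/2\ge pt\ge4b'.$$
As $n'/m'\le2$, the resulting $k$ is $|\mathcal Y|^{O(1)}e^{O(pt)}$, which has the required form.

For privacy, fix an event and neighbours $\omega,\omega'$ differing at register $i$. Let $x,x'$ be the probabilities of the event given that $i$ is selected. Let $y$ be their common value given that it is not. Replacing $i$ in the tuple by a random unselected register gives a neighbouring reduced state. Hence $x\le e^{\varepsilon'}\min\{x',y\}+\delta$. With $p'=n'/n$, it follows that
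$$p'x+(1-p')y\le\big(1+p'(e^{\varepsilon'}-1)\big)\big(p'x'+(1-p')y\big)+\delta.$$
Finally, $p'(e^{\varepsilon'}-1)\le6p\varepsilon'=\varepsilon$. ∎

Theorem 1.1 follows by choosing the hierarchy.

*Proof of Theorem 1.1.* Apply Theorem 4.6 to $\omega=\rho^{\otimes n}$ and $J=\mathcal Y\cap[\nu-\alpha,\nu+\alpha]$. We may assume $J\ne\emptyset$, as otherwise $\beta\ge1$. Suppose that the returned node $u$ is consistent with $J$.

(a) Use the root and all singletons. The only node consistent with $\{\nu\}$ is $\{\nu\}$.

(b) Use the initial segments of $\mathcal Y$ and output $\max u$. Consistency gives $\min J\le\max u\le\max J$.

(c) Use a balanced binary tree of intervals. Output $\min u$, $\max u$, and the largest point of the left child of $u$, if there is one. If $J\not\subseteq u$, then $J$ contains an endpoint of $u$. Otherwise $u=\operatorname{lca}(J)$, so either $u=J$ is a singleton or $J$ meets both children. In each case the list meets $J$.

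(d) Rescale so that $\mathcal Y=\{1,\dots,L\}$, and let $c=\lceil3/\gamma\rceil$. Choose a uniformly random residue $j_0$ modulo $c$. Call the widths $1$ and $c^j$, for $j\ge0$ with $j\equiv j_0$, *active*, stopping at the first active width $w^*\ge cL$. Shift the integers by a uniformly random offset modulo $w^*$. For each active width, cut $\mathcal Y$ into cells along the shifted grid of that width.

The nodes are $\mathcal Y$, the cells, and all initial segments of a cell that are unions of cells of the next smaller active width. A segment of several cells has two children: its last cell and the rest. This is a hierarchy of height $O(c^c\log L)$. We output $\max u$.

Let $d=\max J-\min J\le2\alpha$. If $d=0$, then $u=J$. Otherwise choose $j$ with $c^j\le d<c^{j+1}$. With probability $1-2/c$, neither $j$ nor $j+1$ is congruent to $j_0$. There are then consecutive active widths $w<w'$ with $w-1\le d/c$ and $w'>cd$.

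Except with probability $d/w'<1/c$, the interval $J$ lies in one cell of width $w'$. In that case some node containing $J$ ends at or before $\max J+w-1$. Hence
$$\min J\le\max u\le\max J+d/c\le\max J+\gamma\alpha.$$
The additional failure probability is at most $3/c\le\gamma$. ∎

### 4.1 Example Application

**State Identification:** Let $\rho_1,\dots,\rho_L$ be known states with $\|\sqrt{\rho_y}\sqrt{\rho_{y'}}\|_1\le0.9$ for $y\ne y'$. Harrow and Winter [HW12] show that a joint measurement on $O(\log(L/\beta))$ copies of $\rho_y$ returns $y$ with probability at least $1-\beta$, for every $y$.

**Corollary 4.7.** *There is an $(\varepsilon,\delta)$-differentially private measurement that, for every $y$, returns $y$ with probability at least $1-2\delta$ from $O(\log L+\frac1\varepsilon\log\frac1\delta)$ copies of $\rho_y$.*

*Proof.* Apply Theorem 1.1(a) with $m=s\ge t$. Then $k=L^{O(1)}2^{O(t)}$ regardless of $s$. Taking $\beta=\delta/k$ requires only $s=O(\log L+t)$. ∎

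For $\delta\le\varepsilon^2/100$, both terms are necessary in the worst case. The second follows from group privacy. For the first, let $\rho_y$ be uniform on the strings in $\{0,1\}^L$ whose $y$-th bit is $1$. Each copy carries at most one bit of information about $y$, so Fano's inequality applies.

## 5 Lower Bound

The hard box answers $0$ only on genuine records, and we corrupt $t$ records in unknown positions. By privacy, the algorithm must still often output $0$. But unless a call avoids every corruption, the box looks like the constant $1$. The keys below follow [SS25]. The tags serve to limit destructive calls.

*Proof of Theorem 1.2.* Let $t'=\min\{t,m+1\}$. Each register holds a classical *key* in $[\ell^2]$ and a *tag* in $\mathbb C^D$. We take $D=1$ for reversible calls and $D=\ell$ for destructive calls, and let $\ell\to\infty$.

Choose a uniformly random $R\subseteq[\ell^2]$ of size $\ell$ and a Haar-random unit vector $\chi\in\mathbb C^D$. All input tags are $\chi$. The box $f$ answers $0$ if its $s$ keys are distinct elements of $R$ and all its tags pass the projective test for $\chi$. Otherwise it answers $1$. Let $\mathbf 1$ be the box that always answers $1$. As unitaries, both boxes add their answer to one qubit modulo $2$.

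Let $x^0$ be a uniformly random tuple of $n$ distinct keys from $R$. Obtain $x$ by replacing $t'$ uniformly random positions with distinct random keys outside $R$. By symmetry, $x$ is a uniformly random tuple of distinct keys, independent of those positions.

**The two boxes must be distinguished.** Given $R$, the tuple $x^0$ is $o(1)$-close in distribution to an i.i.d. sample from $R$. On such samples $f$ answers $0$ with probability $1-o(1)$. Accuracy and group privacy give
$$\Pr[M^f(x)=1]\le e^{t\varepsilon}(2\delta+\delta/\varepsilon)+o(1)\le\tfrac38+o(1).$$
Similarly, $x$ is $o(1)$-close to an i.i.d. sample from $[\ell^2]$. Since $t\ge1$ forces $\delta\le1/16$, accuracy gives $\Pr[M^{\mathbf 1}(x)=1]\ge\frac78-o(1)$. The two probabilities differ by at least $\frac12-o(1)$.

**One call rarely distinguishes them.** Given $x$ and $\chi$, any fixed $s$ distinct keys all lie in $R$ with probability at most
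$$q=\binom m{t'}\Big/\binom n{t'}+\frac{\ell}{\ell^2-n}.$$
Indeed, if they all occur in $x$, the corrupted positions must avoid them. A key that does not occur in $x$ lies in $R$ with probability at most $\ell/(\ell^2-n)$. Moreover, given $x$ and $\chi$, the run of $M^{\mathbf 1}$ is independent of $R$.

**Reversible calls.** We use the hybrid argument of [BBBV97]. Purify $M$, and let $\Psi_j$ be the state of $M^{\mathbf 1}$ before call $j$. Let $\Pi$ project onto queries of distinct keys from $R$. The final states of the two runs are at distance at most $2\sum_j\|\Pi\Psi_j\|$, and $\mathbb E\|\Pi\Psi_j\|^2\le q$. Therefore
$$\tfrac12-o(1)\le2k\sqrt q.\tag{5.1}$$

**Destructive calls.** Run $M^{\mathbf 1}$, keep the submitted registers, and apply $f$ to each batch at the end. The two runs agree until a call answers $0$. So their distance is at most the probability that some kept batch yields $0$. This is at most $q\,\mathbb E[H]$, where $H$ counts the batches whose tags all pass.

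By Werner's cloning bound [Wer98], a channel given $\chi^{\otimes n}$ produces $n+1$ tags that all pass with probability at most $(n+1)/(D+n)$. By a union bound over sets of $n+1$ submitted registers, more than $n$ tags pass with probability $o(1)$. Hence $\mathbb E[H]\le n/s+o(1)$, and
$$\tfrac12-o(1)\le qn/s.\tag{5.2}$$

**Conclusion.** If $t>m$, then $q=o(1)$, which contradicts (5.1) or (5.2). So $m\ge t=t'$ and $q\le(m/n)^t+o(1)$. Now (5.1) gives $k\ge\frac14(n/m)^{t/2}$. Inequality (5.2) gives $e^{ts/n}\le2n/s$. So either $n>st$ or $ts/n\le\log(2t)$, and in both cases $n\ge st/\log(3t)$. ∎

The proof uses privacy only on product states.

## 6 Discussion

### 6.1 Interpretation

Overlapping subsets remain useful when records cannot be copied, as long as an evaluation can be undone. The table shows the number of reversible calls for a Boolean box, by Theorems 1.1 and 1.2. Here $t=\Theta(\frac1\varepsilon\log\frac1\delta)$ is as in Theorem 1.1, $s\ge t$, and $\delta\le\varepsilon^2/100$.

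| Copies $n$ | Reversible calls | Note |
|---|---|---|
| $s+t$ | $(1+s/t)^{\Theta(t)}$ | cf. [LRSS25] |
| $2s$ | $2^{\Theta(t)}$ | cf. [SS25] |
| $cs$, for $2\le c\le1/\varepsilon$ | $e^{\Theta(t/c)}$ | cf. [SS25, BLMS26] |

With destructive calls, fewer than $st/\log(3t)$ copies never suffice, for $t$ as in Theorem 1.2.

### 6.2 Limitations & Further Work

We have not matched the classical dependence on the range. Our $k$ has a factor $|\mathcal Y|^{O(1)}$. For real-valued statistics our $t$ grows with $\log|\mathcal Y|$, whereas [SS25] has $\exp(O(\log^*|\mathcal Y|))$. To reach even this, we either return three candidates or accept the slack $\gamma$, which costs a factor $(1/\gamma)^{O(1/\gamma)}$ in $h$ as $\gamma\to0$. We do not know whether these losses are inherent.

**Open Problem 6.1.** Can the guarantee of Theorem 1.1(b) be achieved with $t=\frac1\varepsilon\operatorname{polylog}(|\mathcal Y|/\delta)$, for all $s$?

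We have also not optimised the constant in the exponent of $k$. Theorem 1.2 leaves room for a quadratic saving over classical evaluations.

## A Implementing the Measurement

A circuit *encodes* a linear map $A$ within $\zeta$ if preparing its ancillas in $|0\rangle$, running it, and projecting the ancillas onto $|0\rangle$ gives a map within $\zeta$ of $A$ in norm. We use three results from the full version of [GSLW19].

1. **Linear combinations (Lemma 52).** Suppose circuits encode $A_1,\dots,A_q$ within $\zeta$, and $\sum_j|w_j|\le1$. One controlled use of each encodes $\sum_jw_jA_j$ within $\zeta$.
2. **Polynomials (Theorem 56).** Suppose a circuit encodes a Hermitian contraction $A$ within $\zeta$. Let $P$ be a real polynomial of degree $d$ with $|P|\le1/2$ on $[-1,1]$. Then $O(d)$ uses of the circuit and its inverse, possibly controlled, encode $P(A)$ within $O(d\sqrt\zeta)$.
3. **Oblivious amplitude amplification (Theorem 28).** Suppose $j$ is odd, $A$ is an isometry, and a circuit encodes $\sin(\frac\pi{2j})A$ within $\zeta$. Then $j$ uses of the circuit and its inverse encode $A$ within $2j\zeta$.

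*Proof of Lemma 4.5.* We have $|\mathcal S|\le\binom N{4b}\le(7n/m)^{4b}$. There are at most $(eN/2b)^{2b}\le K$ small sets, and $1/\eta\le\Gamma^h\le r^{-b}\le K$. So these quantities, along with $Q$, $1/\xi$ and $\Lambda$, are all at most $K^{O(1)}$.

Call a Hermitian operator $A$ *available* if, for some known $c$ with $\max\{1,\|A\|\}\le c\le K^{O(1)}$ and every $\zeta\in(0,1)$, the operator $A/c$ can be encoded within $\zeta$ using $(K/\zeta)^{O(1)}$ calls. Availability is preserved by two operations.

- *Real linear combinations with $K^{O(1)}$ terms and coefficients of size $K^{O(1)}$.* This is fact 1.
- *Applying a $K^{O(1)}$-Lipschitz function $\psi:\mathbb R\to[0,1]$.* On $[-1,1]$, a Bernstein polynomial of degree $d=(K/\zeta)^{O(1)}$ approximates $\psi(cx)/2$ within $\zeta/2$ and takes values in $[0,1/2]$. Apply fact 2 with input precision a small constant times $(\zeta/d)^2$.

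Each $E_S(u)$ is encoded exactly by two calls: run the box on $S$, flip a flag if its answer is outside $u$, and run the box backwards. Hence $B_T(u)$, $Z_u$, $G_u$, $\widehat F_u$ and $\widehat F_u^{1/2}$ are available in turn. Each function used is $K^{O(1)}$-Lipschitz on an interval containing the relevant spectrum, and we extend it by constants. For the square root this uses $\widehat F_u\succeq(\xi/2)I$. The operations are nested only a constant number of times, so all exponents are absolute constants.

Now prepare a uniform superposition over nodes $u$, and apply the encoding of $\widehat F_u^{1/2}/2$ controlled on $u$. This encodes $A/(2\sqrt Q)$ within $\zeta$, where
$$A=\sum_u|u\rangle\otimes\widehat F_u^{1/2}$$
is an isometry. Use one more ancilla to reduce the factor $1/(2\sqrt Q)$ to $\sin(\frac\pi{2j})$ for an odd $j=O(\sqrt Q)$. Apply fact 3 and measure $u$. For a small enough $\zeta=K^{-O(1)}$, the outcome is within total variation distance $\eta$ of that of $\{\widehat F_u\}$, on every input. ∎
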